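# Minimax Tracking with Adaptive Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The tracking of a scalar parameter from noisy quantized measurements is considered. The parameter is a Wiener process with an unknown deterministic drift, and the drift, or one of its finite differences, is bounded in mean square. For slow variations, the smallest worst-case mean squared error over all adaptive quantizers and all estimators is obtained in closed form, with its exact constant. The only condition on the noise is that the quantized Fisher information be finite. The optimum is smaller than the drift error obtained by Farias and Brossier, and it is approached by recursions whose order does not grow as the parameter slows down. Finally, a single scheme is shown to attain the optimum for every symmetric or zero-mean noise, without knowing the noise distribution, the variance of the increments, or the size and smoothness of the drift.

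## I. Introduction

A sensor that can transmit only a few bits per sample must place its quantizer close to the quantity being measured. When this quantity moves, the quantizer has to follow it, guided by nothing but its own past outputs. A basic design question is how small the tracking error can then be made.

In [1], Farias and Brossier centered the quantizer at the last estimate and corrected this estimate with the score of the quantizer output. The noise density was known, symmetric and unimodal. Using mean and diffusion approximations, they obtained the mean squared errors (MSE)

$$
\frac{\sigma}{\sqrt{I_q}}\qquad\text{and}\qquad 3\left(\frac{|u_k|}{4I_q}\right)^{2/3} \tag{1}
$$

for a Wiener process with increment deviation $\sigma$ and for a process dominated by a drift $u_k$, respectively. Here $I_q$ is the Fisher information of the quantizer. No lower bound was given in the presence of drift.

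Later work concentrated on a constant parameter. In [2], thresholds were optimized at high resolution, and in [3] it was shown that symmetric noise may call for an asymmetric quantizer. In [4], Kipnis and Duchi found the optimal asymptotic variance over all adaptive one-bit schemes for a class of symmetric log-concave densities.

For a random parameter with a known model, a one-bit Kalman filter was derived in [5] under a Gaussian approximation, and the one-bit tracking loss was evaluated in [6] through Bayesian Cramér–Rao bounds. In [7], the diffusion approximation of the stationary MSE was justified for bounded, globally restoring updates that track a random walk.

For a deterministic target with bounded squared increments, minimax rates are known for unquantized measurements. They were attained up to logarithmic factors in [8] and up to constant factors in [9]. In [9], the step size was also selected adaptively, with the help of additional unbiased observations of the target.

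In this paper the quantized tracking problem is solved with its exact constant. For a drift of root mean square at most $\bar u$, the minimax MSE is shown to be asymptotic to

$$
\frac{2}{\pi I_\star}\left[\Omega+a\arctan\frac a\Omega\right],\qquad a=\sigma\sqrt{I_\star},\quad \Omega=\left(\frac{3\pi}{2}I_\star\bar u^2\right)^{1/3}, \tag{2}
$$

where $I_\star$ is the largest Fisher information offered by the available quantizers. The contributions are the following.

- *Exact minimax error.* The lower bound covers every adaptive quantizer and every estimator, and it is matched for all relative sizes of $\sigma$ and $\bar u$. Smoother drifts are solved as well. They give a smaller order of error than the drift expression in (1).
- *General noise and low complexity.* No symmetry, unimodality or moment condition is needed. The optimum is approached by recursions of bounded order.
- *No cost for an unknown model.* One scheme attains the optimum for all centered noise distributions and all the signal classes simultaneously, using only the quantized samples.

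Several ingredients are borrowed. Least favorable spectra for causal linear filters come from robust filtering [10], and nearly Gaussian priors for sharp minimax bounds come from the theory initiated by Pinsker [11]. The lower bound uses the van Trees inequality [12], as do [4] and [6]. Placing a score transformation before a linear filter is an idea found in [13]. The last contribution is a tracking counterpart of Stone's adaptive location estimation [14].

Section II states the problem. Section III presents the algorithm and bounds its error. Section IV proves the lower bound and sets the algorithm parameters, first for a known model and then for an unknown one. Section V gives the resulting theorem and compares it with (1), and Section VI concludes.

## II. Problem statement

The parameter and its measurements are

$$
X_k=X_{k-1}+u_k+\sigma W_k,\qquad Y_k=X_k+V_k,\qquad k\ge1. \tag{3}
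$$

The $W_k$ are independent standard Gaussian variables and $0\le\sigma\le1$. The $V_k$ are independent of each other and of $W$, with a common arbitrary distribution $F$. The value $X_0$ and the sequence $(u_k)$ are deterministic and unknown. The unit delay is denoted by $z$.

*Assumption (on the drift):*

**A1.** $|u_k|\le1$ for all $k$. Moreover, for an integer $r\ge1$ and some $\bar u\ge0$, the sequence $w=(1-z)^{r-1}u$ satisfies
$$\limsup_{T\to\infty} \frac1T\sum_{k=r}^T w_k^2\le\bar u^2 .$$

The bound $1$ only fixes the unit and does not shrink with $\bar u$. Occasional fast bursts are therefore allowed.

*Assumptions (on the quantizer):* the available quantizers form a family $\mathcal Q$ of Borel maps from $\mathbb R$ to $\{1,\dots,N_I\}$ such that

**A2.** If $Q\in\mathcal Q$, then $Q(\cdot-b)\in\mathcal Q$ for every $b$.

**A3.** The output of some $Q\in\mathcal Q$ determines the sign of its input, with either convention at zero.

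Examples are the adjustable quantizer of [1], all threshold quantizers, and all partitions into $N_I$ cells.

A *scheme* selects $Q_k\in\mathcal Q$ from $i_1,\dots,i_{k-1}$, receives $i_k=Q_k(Y_k)$, and computes $\hat X_k$ from $i_1,\dots,i_k$. It may also use an independent random seed, for instance to dither the offset. Its error and the minimax error are

$$
\mathrm{MSE}=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E(\hat X_k-X_k)^2,\qquad
\mathcal R=\inf_{\text{schemes}}\ \sup_{X_0,\,(u_k)}\mathrm{MSE},
$$

where the supremum is taken under A1.

To define Fisher information for an arbitrary $F$, let $\nu'$ be an independent standard Gaussian variable. For $Q\in\mathcal Q$ and $s>0$, put

$$
P_i(x)=\mathbb P\{Q(x+V+s\nu')=i\},\qquad J(Q,s)=\sum_i\frac{P_i'(0)^2}{P_i(0)},\qquad I_\star=\sup_{Q,s}J(Q,s). \tag{4}
$$

Cells of zero Lebesgue measure are omitted. Each $P_i$ has bounded derivatives of all orders, and $I_\star>0$ by A3.

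If $F$ has an absolutely continuous density $f$ with integrable derivative, then $I_\star$ is the usual quantity $\sup_Q\sum_i(\int_{Q=i}f')^2/\int_{Q=i}f$. One inequality follows by letting $s\to0$, and the other from A2 and the convexity of $x^2/y$. Letting $s\to0$ also gives $I_\star\ge I_q$ for any threshold quantizer in $\mathcal Q$ at whose thresholds the density is continuous.

The result will be expressed through the following functions. For $a,\Omega\ge0$, let $B(t)=t^{2r}+a^2t^{2r-2}$, $\lambda=B(\Omega)$ and $\epsilon=a+\Omega$, and define

$$
U(a,\Omega)=\frac1\pi\int_0^\Omega[\lambda-B(t)]\,dt=\frac1\pi\left[\frac{2r\,\Omega^{2r+1}}{2r+1}+\frac{(2r-2)\,a^2\Omega^{2r-1}}{2r-1}\right], \tag{5}
$$

$$
\phi(a,\Omega)=a+\frac1\pi\int_0^\Omega\log\frac{\lambda}{B(t)}\,dt=\frac2\pi\left[r\Omega+a\arctan\frac a\Omega\right], \tag{6}
$$

with $\phi(a,0)=a$. The last equality is an integration by parts, using $tB'/B=2r-2a^2/(t^2+a^2)$. Note that

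$$
\epsilon/3\le\phi\le r\epsilon,\qquad \lambda\le\epsilon^{2r},\qquad U\le\lambda\epsilon. \tag{7}
$$

Finally, for $0<I<\infty$, set

$$
\Phi_r(\sigma,\bar u,I)=\frac{\phi(a,\Omega)}{I},\quad\text{where } a=\sigma\sqrt I\text{ and }\Omega\text{ solves }U(a,\Omega)=I\bar u^2. \tag{8}
$$

The objective is to prove that $\mathcal R\sim\Phi_r(\sigma,\bar u,I_\star)$. For $r=1$ this is (2).

## III. General algorithm

In [1], one variable serves both as the offset and as the estimate. These roles are separated here. A coarse loop keeps the parameter within range, an offset loop places the quantizer where its mean response is nearly linear, and an output filter produces the estimate. The two loops consume only a small fraction of the samples.

All sequences vanish for $k\le0$. For a causal filter $M(z)$, the norms of its coefficient sequence are written $\|M\|_1$ and $\|M\|_2$, and its maximum modulus on the unit circle is written $\|M\|_\infty$. For a random sequence, let $\|y\|_T^2=\sum_{k\le T}\mathbb Ey_k^2$. Then $\|My\|_T\le\|M\|_\infty\|y\|_T$ and $\|M\|_\infty\le\|M\|_1$.

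Let $0<\epsilon<1$ and $0<p\le1/4$, and let $G$ be a stable causal filter with $G(0)=1$. Put $\gamma=\epsilon^{3/4}$, $L=\epsilon^{-1/16}$ and

$$
K=\frac1{1-(1-\gamma)z},\qquad H_0=1-(1-z)^rK^r,\qquad H=1-(1-z)^rG.
$$

Both $H_0$ and $H$ are strictly causal.

Each instant is independently labeled *coarse*, *offset* or *idle*, with probability $p$ each, or *fine*, with probability $1-3p$. The indicators of the coarse, offset and fine labels are $1_k^c,1_k^o,1_k^f$. Two independent dither sequences are used: $\nu_k$ is uniform on $[-3L,3L]$ and $\nu_k'$ is standard Gaussian. With $\Pi$ denoting projection onto an interval and $c_1=0$, the algorithm is

$$
\begin{aligned}
c_{k+1}&=c_k+(8/p)\,1_k^c\,\mathrm{sign}(Y_k-c_k),\\
b_k&=\Pi_{[c_k-L,\,c_k+L]}\,(H_0Z^0)_k,\\
Z_k^0&=b_k+p^{-1}1_k^o\,[\,3L\,\mathrm{sign}(Y_k-b_k-\nu_k)-\mu\,],\\
Z_k&=b_k+(1-3p)^{-1}1_k^f\,\eta_{\,Q(Y_k-b_k+s\nu_k')},\\
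\hat X_k&=(HZ)_k .
\end{aligned} \tag{9}
$$

It uses at most one quantizer from $\mathcal Q$ per sample.

Fix a finite $I\in(0,I_\star]$ and $\delta\in(0,1)$, and let $v=(1+\delta)/I$. By (4), $Q,s,p$ can be fixed so that

$$
(1-3p)J(Q,s)>1/v. \tag{10}
$$

The ideal output levels are the normalized scores $\eta_i^\star=P_i'(0)/[J(Q,s)P_i(0)]$, as in [1]. The remaining parameters are required to satisfy

$$
|\eta_i-\eta_i^\star|\le\epsilon,\quad |\mu-\mathbb E\,\Pi_{[-3L,3L]}V|\le\epsilon,\quad \|H\|_\infty\le3,\quad\|H\|_2^2\le8r\epsilon. \tag{11}
$$

Below, the constants $C$ and the meaning of "small $\epsilon$" depend only on $F,r,I,\delta,Q,s,p$.

**Proposition 1.** *Suppose that (10) and (11) hold, $\epsilon$ is small, $\sigma\sqrt I\le\epsilon$ and $|u_k|\le1$. Conditionally on $X_1=x$, for every $T$,*

$$
\|\hat X-X\|_T^2\le\alpha T+\beta\sum_{k=r+1}^Tw_k^2+C'e^{|x|/2}, \tag{12}
$$

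*where $C'$ does not depend on $T$, $x$ or the drift, and*

$$
\begin{aligned}
\alpha&=(1+\delta)\left[v\|H\|_2^2+\sigma^2\|(1-z)^{r-1}G\|_2^2\right]+C\epsilon^{5/4},\\
\beta&=(1+\delta)\|G\|_\infty^2+C\epsilon^{-3r/2}.
\end{aligned}
$$

*In particular, $\mathrm{MSE}\le\alpha+\beta\bar u^2$ under A1.*

The proof occupies the three parts of this section. The conditioning is represented by setting $u_1=x$ and $W_1=0$. Then

$$
(1-z)^rX=w+\sigma(1-z)^{r-1}W. \tag{13}
$$

Only $w_1,\dots,w_r$ are affected, and their squares sum to at most $C(1+x^2)$.

Let $\mathcal F_k$ be generated by $W_1,\dots,W_k$ and by the noises, labels and dithers of index less than $k$. The variables $X_k,c_k,b_k,\hat X_k$ are $\mathcal F_k$-measurable.

### A. Coarse loop

Let $D_k=X_k-c_k$, and choose $x_F$ with $\mathbb P(|V|\ge x_F)\le1/4$. A standard exponential drift argument [15] is applied, with $0<\theta\le p/64$.

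If $D_k\ge x_F$, the step $c_{k+1}-c_k$ has conditional mean at least $4$ and second moment $64/p$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E[e^{\theta(D_{k+1}-D_k)}\mid\mathcal F_k]\le e^{2\theta}(1-4\theta+64\theta^2/p)\le e^{-\theta}.
$$

The case $D_k\le-x_F$ is symmetric. In all cases, $\mathbb E[e^{\pm\theta(D_{k+1}-D_k)}\mid\mathcal F_k]\le2$. Using $e^{|y|}\le e^y+e^{-y}$ gives

$$
\mathbb E[e^{\theta|D_{k+1}|}\mid\mathcal F_k]\le e^{-\theta}e^{\theta|D_k|}+4e^{x_F}. \tag{14}
$$

Take $\theta=p/64$ and define $g_k=|D_k|\,1\{|D_k|>L\}$. Then $g_k^2\le Ce^{-\theta L/2}e^{\theta|D_k|}$, and iterating (14) yields

$$
\|g\|_T^2\le C\epsilon^2\,(T+e^{|x|/2}). \tag{15}
$$

### B. Offset loop

Let $e_k=X_k-b_k$. If $g_k=0$, the projection interval contains $X_k$. The projection then does not increase the error, and $|e_k|\le2L$. If $g_k>0$, then $|e_k|\le2g_k$. Hence

$$
|e|\le|X-H_0Z^0|+2g. \tag{16}
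$$

Write $Z_k^0=X_k+\rho_k^0+\xi_k^0$, where $\xi_k^0=Z_k^0-\mathbb E[Z_k^0\mid\mathcal F_k]$ satisfies $|\xi_k^0|\le CL$. Averaging $3L\,\mathrm{sign}(y-\nu_k)$ over the dither gives $\Pi_{[-3L,3L]}y$. Therefore

$$
|\rho_k^0|\le\left|\int_0^{e_k}\mathbb P(|t+V|>3L)\,dt\right|+\epsilon\le2^{-r-1}|e_k|+2g_k+\epsilon, \tag{17}
$$

as soon as $\epsilon$ is small enough that $\mathbb P(|V|>L)\le2^{-r-1}$. By (13),

$$
X-H_0Z^0=K^rw+y-H_0\rho^0,\qquad y=\sigma(1-z)^{r-1}K^rW-H_0\xi^0. \tag{18}
$$

The filter $A=\gamma zK$ satisfies $(1-z)K=1-A$, $\|A\|_1=1$ and $\|A\|_2^2\le\gamma$. Since $H_0=A\sum_{j=0}^{r-1}(1-A)^j$, it follows that

$$
\|H_0\|_1\le2^r,\qquad\|H_0\|_2^2\le C\gamma,\qquad\|(1-z)^{r-1}K^r\|_2^2\le C/\gamma.
$$

Azuma's inequality for the martingale differences $\xi^0_k$, together with the Gaussian fourth moment, gives

$$
\mathbb Ey_k^4\le C(\sigma^2/\gamma+\gamma L^2)^2\le C\epsilon^{5/4}.
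$$

Let $\bar H_0$ have as coefficients the absolute values of those of $H_0$. From (16)–(18),

$$
|e|\le|K^rw|+|y|+2g+\bar H_0\left(2^{-r-1}|e|+2g+\epsilon\right).
$$

This inequality can be iterated, and the iteration terminates at each instant because $\bar H_0$ is strictly causal. The filter $\Gamma=\sum_{j\ge0}(2^{-r-1}\bar H_0)^j$ has nonnegative coefficients with sum at most $2$. Thus $|e|\le e'+e''$, where

$$
e'=\Gamma\left(|K^rw|+2g+2\bar H_0g\right),\qquad e''=\Gamma\left(|y|+2^r\epsilon\right).
$$

Using $\|K\|_1=1/\gamma$, (15) and Minkowski's inequality,

$$
\|e'\|_T^2\le C\epsilon^{-3r/2}\|w\|_T^2+C\epsilon^2(T+e^{|x|/2}),\qquad\mathbb E(e_k'')^4\le C\epsilon^{5/4}. \tag{19}
$$

### C. Output filter

Write in the same way $Z_k=X_k+\rho_k+\xi_k$, with $\xi_k=Z_k-\mathbb E[Z_k\mid\mathcal F_k]$. The function $h(e)=\sum_i\eta_i^\star P_i(e)$ has $h(0)=0$, $h'(0)=1$ and bounded first and second derivatives. Hence

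$$
|\rho_k|\le C\min(|e_k|,e_k^2)+\epsilon\le C\left[e_k'+(e_k'')^2\right]+\epsilon. \tag{20}
$$

The last step follows by considering which of $e_k'$ and $e_k''$ is larger. It is the reason why no fourth moment of the drift is needed. By the strict inequality (10), for small $\epsilon$,

$$
\mathbb E[\xi_k^2\mid\mathcal F_k]\le\frac{\sum_i\eta_i^2P_i(e_k)}{1-3p}\le\frac1{(1-3p)J(Q,s)}+C\epsilon+C|e_k|\le v+Ce_k^2. \tag{21}
$$

By (13), the estimation error is

$$
X-\hat X=Gw+\sigma(1-z)^{r-1}GW-H\xi-H\rho.
$$

The $\xi_k$ are martingale differences. They are orthogonal to every $W_j$, since $W_j$ is $\mathcal F_k$-measurable for $j\le k$ and independent of $\xi_k$ for $j>k$. The first three terms are thus mutually orthogonal, and

$$
\begin{aligned}
\|X-\hat X\|_T^2\le{}&(1+\delta)\Big[\|G\|_\infty^2\|w\|_T^2+T\sigma^2\|(1-z)^{r-1}G\|_2^2+\|H\|_2^2\left(vT+C\|e\|_T^2\right)\Big]\\
&+9(1+1/\delta)\|\rho\|_T^2 .
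\end{aligned}
$$

By (11), (19) and (20), both $\|H\|_2^2\|e\|_T^2$ and $\|\rho\|_T^2$ are at most $C\|e'\|_T^2+C\epsilon^{5/4}T$. Substituting (19) proves (12). The MSE bound follows because $\mathbb Ee^{|X_1|/2}<\infty$. ∎

## IV. Lower bound and adaptive algorithm design

Let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$, and let $d=2|\sin(\omega/2)|$ be the modulus of $1-z$ on the unit circle. Inside averages, $B$ stands for $B(d)$. The classical identity $\langle\log(d^2+a^2)\rangle=2\,\mathrm{arsinh}(a/2)$ gives

$$
\langle\log d\rangle=0,\qquad\langle\log B\rangle=a+O(a^3). \tag{22}
$$

For any $f\ge0$ vanishing outside $[0,\Omega]$, with $\Omega<1$, a change of variable gives

$$
\frac1\pi\int_0^\Omega f\ \le\ \langle f(d)\rangle\ \le\ \frac{1}{\pi\sqrt{1-\Omega^2/4}}\int_0^\Omega f. \tag{23}
$$

### A. Lower bound

**Proposition 2.** *If $I_\star<\infty$, then $\mathcal R\ge(1-o(1))\,\Phi_r(\sigma,\bar u,I_\star)$ as $(\sigma,\bar u)\to(0,0)$.*

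*Proof.* Put $I=I_\star$, take $a,\Omega$ from (8), fix $\delta\in(0,1/4)$, and let $v_0=1/[(1+\delta)I]$.

*1) Regularity.* By A2 and (4), $\sum_iP_i'(x)^2/P_i(x)\le I$ for all $x$, $Q$ and $s>0$. The vector $(\sqrt{P_i(x)})_i$ is therefore Lipschitz with constant $\sqrt I/2$. As $s\to0$, $P_i(x)$ tends to $\mathbb P\{Q(x+V)=i\}$ for almost every $x$. The undithered probabilities thus agree almost everywhere with functions having the same Lipschitz property, and so with Fisher information at most $I$ almost everywhere. These versions are used below. This changes no joint distribution, since every $X_k$ will have a density.

*2) Prior and side information.* Let $\psi$ be an even $C^1$ density supported in some $[-M_\psi,M_\psi]$, with variance at most $1$ and Fisher information at most $1+\delta$. It is obtained by multiplying the standard Gaussian density by the square of a wide smooth cutoff, nonincreasing in $|x|$, and normalizing. Let $\zeta_j,\zeta_j'$, $j\in\mathbb Z$, be independent with density $\psi$.

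Consider a finitely supported real sequence $(q_j)$ whose Fourier transform $\hat q$ satisfies

$$
M_\psi\|q\|_1\le1,\qquad\langle d^{2r-2}|\hat q|^2\rangle\le\bar u^2. \tag{24}
$$

Draw $X_0\sim\mathcal N(0,v_0)$ independently and set $u_k=\sum_jq_j\zeta_{k-j}$. By the ergodic theorem, A1 holds almost surely.

Reveal also $S_k=X_k+\kappa\zeta_k'$, with $\kappa$ so large that $\kappa\zeta_k'$ has Fisher information at most $\delta I$. Given any scheme, let $\tilde X_k$ be the projection of its estimate onto $[S_k-\kappa M_\psi,S_k+\kappa M_\psi]$. This interval contains $X_k$, so

$$
|\tilde X_k-X_k|\le\min\left(|\hat X_k-X_k|,\ 2\kappa M_\psi\right). \tag{25}
$$

*3) The van Trees inequality.* Fix $k$ and the seed. Let the vector $\vartheta$ collect $X_0,W_1,\dots,W_k$ and the finitely many relevant $\zeta_j$, so that $X_j=\mathbf m_j^{\top}\vartheta$ for deterministic nonzero vectors $\mathbf m_j$. Let $\mathbf s$ be the gradient in $\vartheta$ of the logarithm of the joint density of $\vartheta$ and $(i_j,S_j)_{j\le k}$.

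Each $Q_j$ is determined by the earlier outputs. Hence $\mathbf s$ is the prior score plus $\sum_jt_j\mathbf m_j$, where $t_j$ is the score of $(i_j,S_j)$ with respect to $X_j$. Given $\vartheta$, the $t_j$ are martingale differences with variance at most $I+\delta I=1/v_0$. Consequently

$$
\mathbb E\,\mathbf s\mathbf s^{\top}\preceq\mathbf J:=\mathbf J_0+v_0^{-1}\sum_{j\le k}\mathbf m_j\mathbf m_j^{\top},
$$

where $\mathbf J_0$ is diagonal, with entries $1/v_0$ for $X_0$, $1$ for each $W_j$ and $1+\delta$ for each $\zeta_j$.

The joint density is locally Lipschitz in $\vartheta$, and it and its gradient have Gaussian decay. Integration by parts gives $\mathbb E[(\tilde X_k-X_k)\mathbf s]=\mathbf m_k$. By the Cauchy–Schwarz inequality,

$$
\mathbb E(\tilde X_k-X_k)^2\ge\mathbf m_k^{\top}\mathbf J^{-1}\mathbf m_k. \tag{26}
$$

*4) Gaussian comparison.* The right side of (26) is the conditional variance of $X_k$ in an auxiliary Gaussian model. In that model $\zeta_j\sim\mathcal N(0,1/(1+\delta))$, and the observations are $Y_j'=X_j+V_j'$, $j\le k$, with independent $V_j'\sim\mathcal N(0,v_0)$. The conditional variance equals that of $V_k'$, namely

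$$
v_0-\frac{v_0^2}{\mathrm{Var}(Y_k'\mid Y_1',\dots,Y_{k-1}')}.
$$

With $Y_0'=0$ and $V_0'=-X_0$, the differences $Y_j'-Y_{j-1}'$ form a stationary sequence. Its spectral density is

$$
v_0d^2+\sigma^2+\frac{|\hat q|^2}{1+\delta}\ \ge\ v_0\left(d^2+a^2+I|\hat q|^2\right).
$$

By the Kolmogorov–Szegő formula, the one-step prediction variance given the infinite past is the exponential of the mean logarithm of the spectral density. A finite past gives at least this value. This bounds (26) from below, uniformly in $k$.

The errors in (25) are bounded, so the reverse Fatou lemma applies. The prior mean of the MSE is therefore at least this uniform bound, and

$$
\mathcal R\ge v_0\left[1-\exp\left(-\langle\log(d^2+a^2+I|\hat q|^2)\rangle\right)\right]. \tag{27}
$$

The bound extends to any summable $q$ satisfying (24) strictly. Indeed, the transforms of its truncations converge uniformly, and Fatou's lemma applies because the integrand is at least $\log d^2$.

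*5) Least favorable drift.* If $\bar u=0$, take $q=0$ and use (22). Otherwise, choose a smooth $\chi\ge0$ with compact support in $(0,1)$ such that

$$
\max\chi<1,\qquad 2r\int_0^1(1-\chi(t)^2)\log(1/t)\,dt\le\delta.
$$

Define $\hat q\ge0$ by

$$
I\hat q^2=\chi(d/\Omega)^2\,d^{2-2r}\,[\lambda-B(d)].
$$

By (5) and (23), the second condition in (24) holds strictly for small $\epsilon$.

To check the first, put $t=d/\Omega$. Then $\sqrt I\,\hat q$ is the Euclidean norm of

$$
\chi(t)\,t^{1-r}\left(\Omega\sqrt{1-t^{2r}},\ a\sqrt{1-t^{2r-2}}\right).
$$

Thus $\hat q$ is even and Lipschitz, $\hat q+\Omega|\hat q'|\le C\epsilon$, and its support has measure at most $\pi\Omega$. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\|q\|_1^2\le\langle\hat q^2+\Omega^2\hat q'^2\rangle\sum_{j\in\mathbb Z}\frac1{1+\Omega^2j^2}\le C\epsilon^2,
$$

so the first condition also holds strictly for small $\epsilon$.

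Finally, use the concavity of the logarithm, (6), (22), (23), and the bound $\lambda/B(t)\le(\Omega/t)^{2r}$ for $t\le\Omega$. Writing $\chi$ for $\chi(d/\Omega)$,

$$
\begin{aligned}
\langle\log(d^2+a^2+I\hat q^2)\rangle&=\langle\log[(1-\chi^2)B+\chi^2\lambda]\rangle\\
&\ge\langle\log B\rangle+\langle\chi^2\log(\lambda/B)\rangle\ \ge\ \phi-\delta\Omega-O(\epsilon^3).
\end{aligned}
$$

By (7) and (27), $\mathcal R\ge(1-4\delta)\phi/[(1+\delta)I]$ for small $\epsilon$. Since $\delta$ is arbitrary, the proposition follows. ∎

### B. Optimal filter parameters

The least favorable spectrum suggests taking $|G|^2$ proportional to $1/\Sigma$, where $\Sigma=\max(B,\lambda)$. A rational approximation of fixed order will be used instead.

Return to the setting of Section III. Let $a\ge0$, $\Omega>0$, $\epsilon=a+\Omega$ and $n=\lceil1/\delta\rceil$. The trigonometric polynomial $B(d)^j+\lambda^j$ is even and positive. By the Fejér–Riesz theorem it is a constant multiple of $|\Psi_j|^2$, where $\Psi_j$ is a real polynomial of degree $rj$ with $\Psi_j(0)=1$ and no zeros in the closed unit disk. Set

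$$
G=\Psi_n/\Psi_{n+1}. \tag{28}
$$

**Proposition 3.** *For small $\epsilon$, the filter (28) satisfies the conditions on $H$ in (11). If $I\sigma^2\le a^2$ and $I\bar u^2\le U(a,\Omega)$, then*

$$
\alpha+\beta\bar u^2\le(1+\delta)^2(1+8\delta)\,\frac{\phi(a,\Omega)}{I}. \tag{29}
$$

*Proof.* Let $\Sigma_n=(B^{n+1}+\lambda^{n+1})/(B^n+\lambda^n)$ and $\tau=\min(B,\lambda)/\Sigma$. Then

$$
0\le\Sigma/\Sigma_n-1\le\tau^n(1-\tau)\le\tau/n\le\delta\tau.
$$

By (7), $\tau\le\min(1,\epsilon^2/d^2)$. Since $d\ge2|\omega|/\pi$, this gives $\langle\tau\rangle\le\epsilon$.

Put $\Lambda=\langle\log\Sigma\rangle$. By (6), (22) and (23), $\Lambda=\phi+O(\epsilon^3)$. Jensen's formula gives $\langle\log|G|\rangle=0$, and hence

$$
|G|^2=\frac{e^{\langle\log\Sigma_n\rangle}}{\Sigma_n}\le\frac{e^\Lambda(1+\delta\tau)}{\Sigma}. \tag{30}
$$

As $H$ is strictly causal, $\|H\|_2^2=\langle d^{2r}|G|^2\rangle-1$. By (5) and (23), $\langle B/\Sigma\rangle\le1-U/\lambda$. Therefore

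$$
\begin{aligned}
\|H\|_2^2+a^2\|(1-z)^{r-1}G\|_2^2+U\|G\|_\infty^2
&=\langle B|G|^2\rangle+U\|G\|_\infty^2-1\\
&\le e^\Lambda\left[1-\frac U\lambda+\delta\epsilon+(1+\delta)\frac U\lambda\right]-1\\
&\le e^\Lambda(1+2\delta\epsilon)-1\\
&\le(1+7\delta)\phi
\end{aligned}
$$

for small $\epsilon$, where (7) was used in the last two steps.

In particular, $\|H\|_2^2\le8r\epsilon$. Also $|1-H|^2\le B|G|^2\le2e^\Lambda\le4$, so $\|H\|_\infty\le3$. The remainder terms in $\alpha+\beta\bar u^2$ are at most $C\epsilon^{5/4}+C\epsilon^{-3r/2}\epsilon^{2r+1}=o(\phi)$. This proves (29). ∎

### C. Unknown noise and signal parameters

When $F$ is unknown, a shift of the noise cannot be distinguished from a shift of the parameter. A centering condition is therefore needed.

*Assumption (on the noise, for this subsection only):*

**A4.** $V$ is symmetric about zero, or $V$ is integrable with mean zero.

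Choose a countable $\mathcal Q_0\subset\mathcal Q$ that is dense for the separable pseudometric $\mathbb P\{Q(\nu')\ne Q'(\nu')\}$. The density of $V+s\nu'$ and its derivative are integrable, so $J(Q,s)$ is lower semicontinuous in $Q$ for this pseudometric. It is also continuous in $s$. For every $F$, the supremum in (4) can thus be restricted to $Q\in\mathcal Q_0$ and rational $s$.

List as $\mathcal A_1,\mathcal A_2,\dots$ all algorithms (9), (28) with $Q\in\mathcal Q_0$, integers $r,n$ and rational $p,s,a,\Omega,\eta_i,\mu$. By inserting repetitions, arrange that $\mathcal A_j$ has $p\ge1/(4j)$. The list depends only on $\mathcal Q$.

An algorithm can be evaluated only while it controls the quantizer, so selection from the list is a bandit problem. The following property of the Exp3 rule [16], [17, Thm. 3.1] will be used. Suppose there are $m$ actions, with losses in $[0,1]$ that may depend on earlier actions. After any number $N$ of rounds, the expected total loss of Exp3 exceeds the expected sum of the losses assigned to any fixed action by at most $2\sqrt{Nm\log m}$.

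The *universal scheme* runs in stages $m=1,2,\dots$. Stage $m$ consists of $T_m=2^{m^2}$ blocks of $T_m$ samples. Put $R=m^3$. Each block is processed as follows.

1. Exp3, restarted at each stage, selects $j\le m$. The algorithm $\mathcal A_j$ is started afresh, with the current value of $c_k$ as its origin.
2. The reported estimate $\tilde X_k$ is the output of $\mathcal A_j$ projected onto $[c_k-m^2,c_k+m^2]$.
3. An instant $k$ of the block is drawn uniformly, along with an independent random sign $\varsigma$ and a unit exponential variable $E$. If $k$ is idle, its sample is used to test whether $\varsigma(Y_k-\tilde X_k)>R\sqrt E$. The penalty of the block is $2R^2/p$ if the test is made and is positive, and zero otherwise.

Penalties lie in $[0,8m^7]$. They are divided by $8m^7$ and passed to Exp3.

**Proposition 4.** *Assume A1–A4. If some $\mathcal A_j$ satisfies the hypotheses of Proposition 1, with constants $\alpha,\beta$, then the universal scheme has $\mathrm{MSE}\le\alpha+\beta\bar u^2$.*

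*Proof.* The model and $j$ are fixed, and $o(\cdot)$ refers to $m\to\infty$, uniformly within stage $m$. Let $\tilde e_k=X_k-\tilde X_k$. For $m\ge j$, let $\tilde e_k^{\,j}$ be the error that would result if, after the same past, the current block were assigned to $\mathcal A_j$.

*1) Large errors.* In stage $m$, (14) holds with $\theta=1/(256m)$ whichever algorithm is selected. By induction, $\mathbb Ee^{|D_k|/(256m)}=O(m)$. Hence $\tilde g_k=|D_k|\,1\{|D_k|>m^2\}$ satisfies

$$
\mathbb E\tilde g_k^2=O(m^3e^{-m/512})=o(1).
$$

If $\tilde g_k=0$, the projection does not increase the error and $|\tilde e_k|\le2m^2$. Otherwise $|\tilde e_k|\le2\tilde g_k$. The same statements hold in the block reassigned to $\mathcal A_j$.

Condition on $\mathcal F_k$ and on the earlier selections, $k$ being the first instant of a block. If $|D_k|\le m^2$, apply (12), noting that $e^{m^2/2}=o(T_m)$. The opposite event has probability $o(m^{-4})$, so by the bounds just given it contributes $o(T_m)$. Therefore

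$$
\sum_{\text{block}}\mathbb E(\tilde e_k^{\,j})^2\le\sum_{\text{block}}(\alpha+\beta w_k^2)+o(T_m). \tag{31}
$$

*2) The penalty measures the MSE.* Define

$$
\ell(y)=R^2(1-e^{-y^2/R^2}),\qquad \bar\ell(e)=\mathbb E\ell(e+V)-\mathbb E\ell(V).
$$

Then $\ell(y)=2R^2\,\mathbb P(\varsigma y>R\sqrt E)$. The estimate $\tilde X_k$ is fixed before the label and the noise at time $k$ are drawn. The expected penalty is thus

$$
\mathbb E\ell(V)+\frac1{T_m}\sum_{\text{block}}\mathbb E\bar\ell(\tilde e_k),
$$

and its first term does not depend on the algorithm.

By A4, $\mathbb E\ell'(V)=2\,\mathbb E[Ve^{-V^2/R^2}]\to0$. Moreover, $|\ell''|\le2$, and $\mathbb E\ell''(t+V)\to2$ uniformly for $|t|\le2m^2$. Taylor's formula gives

$$
|\bar\ell(\tilde e_k)-\tilde e_k^2|\le o(1)(1+\tilde e_k^2)+8\tilde g_k^2,
$$

and so

$$
\mathbb E\bar\ell(\tilde e_k)=(1+o(1))\,\mathbb E\tilde e_k^2+o(1). \tag{32}
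$$

The same holds for $\tilde e_k^{\,j}$.

*3) Regret.* Given all the randomness other than that of Exp3, the penalty assigned to each action is a function of the earlier selections. The Exp3 bound therefore applies. Over any initial run of blocks in stage $m$,

$$
\sum\mathbb E\bar\ell(\tilde e_k)\le\sum\mathbb E\bar\ell(\tilde e_k^{\,j})+16m^8T_m^{3/2}. \tag{33}
$$

Both $m^8T_m^{3/2}$ and the block length $T_m$ are negligible compared with $T_{m-1}^2$, the length of the preceding stage. Round a horizon $T$ up to the end of a block, and sum (33) over the stages. Since $w$ is bounded, (31) and (32) give

$$
\sum_{k\le T}\mathbb E\tilde e_k^2\le\sum_{k\le T}(\alpha+\beta w_k^2)+o(T).
$$

Assumption A1 completes the proof. ∎

## V. Results

**Theorem.** *Assume A1–A3. Fix $F$, $\mathcal Q$ and $r$, and let $(\sigma,\bar u)\ne(0,0)$ tend to $(0,0)$ in any manner.*

*(i) If $I_\star<\infty$, then*

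$$
\mathcal R=(1+o(1))\,\frac{2}{\pi I_\star}\left[r\Omega+a\arctan\frac a\Omega\right], \tag{34}
$$

*where $a=\sigma\sqrt{I_\star}$ and $U(a,\Omega)=I_\star\bar u^2$. If $I_\star=\infty$, then $\mathcal R=o(\sigma+\bar u^{2/(2r+1)})$.*

*(ii) If $I_\star<\infty$, then for every $\delta\in(0,1)$ the algorithm (9), (28) attains (34) within a factor $1+O(\delta)$. It uses $O(r/\delta)$ registers and arithmetic operations per sample, regardless of $\sigma$ and $\bar u$.*

*(iii) The universal scheme depends only on $\mathcal Q$. For every $r$ and every $F$ satisfying A4, its worst-case MSE under A1 obeys the same asymptotic relations as $\mathcal R$ in (i).*

*Proof.* The lower bound is Proposition 2.

For the upper bounds, fix a finite $I\le I_\star$ and $\delta$. Choose $Q\in\mathcal Q_0$ and rational $s,p$ satisfying (10). Increase the values $a,\Omega$ of (8) to positive rationals, so slightly that $\phi$ grows by a factor of at most $1+\delta$. The function $U$ does not decrease under this change. Choose rational $\eta_i,\mu$ satisfying (11).

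By Propositions 1 and 3, for small $(\sigma,\bar u)$ the resulting algorithm has

$$
\mathrm{MSE}\le\alpha+\beta\bar u^2\le(1+\delta)^3(1+8\delta)\,\Phi_r(\sigma,\bar u,I)
$$

for every $X_0$ and every drift satisfying A1. Its filters have order at most $r(n+1)$. It also belongs to the list of Section IV-C, so by Proposition 4 the universal scheme obeys the same bound under A4.

If $I_\star<\infty$, take $I=I_\star$. This proves (ii), and letting $\delta\to0$ proves (i) and (iii). If $I_\star=\infty$, use $\Phi_r\le r(a+\Omega)/I$ and $\Omega^{2r+1}\le3\pi I\bar u^2/2$, and take $I$ arbitrarily large. ∎

In the following special cases $I_\star$ is finite.

### A. Wiener process

For $\bar u=0$, (34) reduces to

$$
\mathcal R\sim\sigma/\sqrt{I_\star}. \tag{35}
$$

The first expression in (1), with the best quantizer, is thus optimal among all schemes. It remains attainable when the noise is asymmetric or multimodal, in which case the score recursion need not be restoring. By (iii), it is also attainable without knowing $F$ or $\sigma$.

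### B. Wiener process with drift

For $r=1$, (34) is (2). It covers the whole transition between the two regimes that (1) treats separately. When $\sigma=o(\bar u^{2/3})$,

$$
\mathcal R\sim\left(\frac{12}{\pi^2}\right)^{1/3}\left(\frac{\bar u}{I_\star}\right)^{2/3}\approx1.067\left(\frac{\bar u}{I_\star}\right)^{2/3}. \tag{36}
$$

For a drift of magnitude $\bar u$, the second expression in (1) exceeds (36) by the factor

$$
\left(\frac{3\pi}{8}\right)^{2/3}\left(\frac{I_\star}{I_q}\right)^{2/3}\approx1.116\left(\frac{I_\star}{I_q}\right)^{2/3}.
$$

It is therefore not optimal, even with optimal thresholds. In addition, (36) holds for drifts that change arbitrarily from one sample to the next.

As an example, for one bit and unit-variance Gaussian noise, $I_\star=2/\pi$ [4]. The minimax error is then asymptotic to $(3\bar u^2)^{1/3}$.

### C. Wiener process with smooth drift

For general $r$ and $\sigma=o(\bar u^{2/(2r+1)})$,

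$$
\mathcal R\sim(2r+1)^{\frac1{2r+1}}\left(\frac{2r}{\pi I_\star}\right)^{\frac{2r}{2r+1}}\bar u^{\frac2{2r+1}}. \tag{37}
$$

A loss of Fisher information of $L_q$ decibels thus costs $\frac{2r}{2r+1}L_q$ decibels of minimax error. For $r=1$ this is the factor $2/3$, which was obtained in [1] by comparing two particular algorithms.

For $r\ge2$, the amplitude of the drift does not appear in (34). Every drift with $|u_k|\le1$ whose increments have root mean square $o(\sigma^{5/2})$ is tracked with MSE at most $(1+o(1))\sigma/\sqrt{I_\star}$. The use of higher-order loops to remove a constant drift is classical and is suggested in [1]. The theorem shows that this costs nothing to first order, even with one bit per sample and unknown noise.

For the values $u_k=\sigma=10^{-4}$ used in [1], and $I_q=I_\star=1$, the drift expression in (1) equals $2.6\times10^{-3}$, whereas the leading term in (35) equals $10^{-4}$.

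## VI. Conclusions

The asymptotic minimax error for tracking a Wiener process with unknown drift from adaptively quantized measurements was obtained in closed form. The noise and the quantizer enter only through the largest quantized Fisher information. The optimum is approached by separating the placement of the quantizer from the estimation, and it can be reached with no knowledge of the model beyond the centering of the noise and a fixed bound on the drift.

The results concern the long-run time average of the error, to first order in the speed of the parameter. The universal scheme establishes that adaptation has no asymptotic cost, but its learning phase is far too long for practical use. A fast version would be of interest. Another question is the exact constant under the peak constraint $|u_k|\le\bar u$, for which (36) gives only an upper bound.
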